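# Optimization Can Compete with the Best Low-Dimensional Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson–Lindenstrauss (JL) lemma reduces any $n$ points to $O(\varepsilon^{-2}\log n)$ dimensions with error $\varepsilon$. Tsikouras, Caramanis and Tzamos showed that local optimization can match this guarantee. But an optimizer sees the data, and a given data set may need far fewer dimensions than the worst one. Can an efficient method compete with the best embedding of its input? We show that it can.

For inner products, we give a polynomial objective over projection matrices with the following property. *Every* second-order stationary point in dimension $O(k\log n)$ has maximum error no larger than that of the best embedding into $k$ dimensions, linear or not. This yields an $O(\log n)$-approximation of the minimum dimension at every accuracy.

For relative errors in distances, linear maps cannot have such a guarantee. We give a polynomial-time nonlinear construction that matches the distortion of the best $k$-dimensional embedding using $k^2\,\mathrm{polylog}(n\Phi)$ dimensions, where $\Phi$ is the aspect ratio. Neither dimension bound depends on the accuracy.

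## 1 Introduction

Dimension reduction replaces a data set by short vectors with nearly the same geometry. Its basic theorem is the JL lemma [1], by which a random linear map into $K$ dimensions has error $O(\sqrt{\log n/K})$ on any $n$ points. The optimal worst-case bound is now known up to constant factors [2, 3, 4].

In applications, embeddings are usually fitted to the data, in the hope that the data are easier than the worst case. A set might have an embedding into ten dimensions with error $10^{-6}$. To promise that error, the JL lemma asks for more than $10^{12}$ dimensions.

Tsikouras, Caramanis and Tzamos [5] began to close the gap between these two approaches. They proved that deterministic second-order descent, run over Gaussian samplers, finds a matrix with the JL guarantee. Their motivation was that random projection ignores the structure of the data, and in their simulations optimization does far better than random projection. Their theorem, however, recovers only the worst-case bound. This leaves the following question.

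> *Can an efficient algorithm embed every data set as accurately as its best low-dimensional embedding does?*

Some additional dimensions must be allowed, since optimal embedding problems in a fixed dimension are typically intractable [6]. We ask that their number be independent of the accuracy.

**Our Contributions and a Conceptual Road Map.**

**Step 1:** We show that the existence of a good $k$-dimensional embedding, however nonlinear, is visible in the spectrum of the data. Under every weighting of the points, little variance lies outside the top $k$ principal components.

**Step 2:** We use this twice to find negative curvature at any stationary point that is worse than the unknown optimum.

**Theorem (Informal version of Theorem 1).** *Consider the $\ell_p$ error in all pairwise inner products, with $p\approx\log n$. Every second-order stationary matrix with $O(k\log n)$ rows is at least as accurate as every embedding into $\mathbb R^k$.*

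**Step 3:** The argument tolerates approximate stationarity, so a generic descent method suffices.

**Theorem (Informal version of Theorem 2).** *For any $\varepsilon$, deterministic Hessian descent reaches error $\varepsilon$ in $\mathrm{poly}(n,1/\varepsilon)$ steps, using $O(\log n)$ times the smallest dimension in which that error is possible.*

**Step 4:** We turn to relative errors in distances, where all scales matter at once. We show that linear maps fail, and then repair a random projection with a small nonlinear term built scale by scale.

**Theorem (Informal version of Theorem 3).** *A polynomial-time algorithm embeds any Euclidean point set into $k^2\,\mathrm{polylog}(n\Phi)$ dimensions, with distortion no larger than that of its best embedding into $\mathbb R^k$.*

## 2 Related Work and Alternative Approaches

Larsen and Nelson [2] and Alon and Klartag [3] proved worst-case lower bounds for dimension reduction, and Jain [4] recently proved the sharp upper bound for distances. As an approximation algorithm for the minimum dimension of a given set, the JL lemma has ratio $O(\varepsilon^{-2}\log n)$. The sharp bound improves only the logarithm.

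**Approximating the best embedding.** For general metrics and fixed target dimension, the optimal distortion is NP-hard to approximate within polynomial factors [6]. Low-rank approximation of a partially specified Gram matrix is also hard, even with extra rank [7]. Convex heuristics such as NuMax [8] have no general approximation guarantee for the dimension. Lee and Shraibman [9] approximate the approximate rank of a sign matrix, with a loss that depends on the accuracy. For entrywise approximation of arbitrary matrices, rank $O(k\log n)$ is known to give $O(\sqrt k)$ times the optimal rank-$k$ error [10]. For Gram matrices, we obtain the optimal error itself. We know of no earlier result like Theorem 3 with a dimension independent of the accuracy.

**Landscapes.** Averaging the Hessian over directions built from a feasible solution is an established technique for low-rank semidefinite programs [11]. For the squared-stress objective, Criscitiello [12] and Yan and Zhao [13] prove benign landscapes when the data lie exactly in a low-dimensional space. Theorem 1 makes no such assumption, and it controls the maximum error.

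**Intrinsic dimension.** Gottlieb and Krauthgamer [14] bound the target dimension in terms of the doubling dimension. Their embeddings preserve a fractional power of the distance, and the dimension is polynomial in $1/\varepsilon$.

**Tools we borrow.** Lemma 1 is a form of the trace and Frobenius norm argument for rank [15]. Treating principal components exactly and the remainder randomly is familiar from trace estimation [16]. Step 4 uses multiscale flatness in the sense of Jones [17], and padded partitions [18], which are also used in [14]. It follows Nash's plan of starting from a short map and adding the missing metric [19]. Identity (9) is the discrete IMS localization formula [20].

## 3 Preliminaries and Notation

Let $X=\{x_1,\dots,x_n\}$ be a set of $n\ge2$ distinct points. Without loss of generality they lie in the unit ball of $\mathbb R^d$ and span it. The aspect ratio $\Phi$ is the largest distance divided by the smallest.

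**Definition 1.** For an embedding $x_i\mapsto y_i$, let
$$
\mathrm{err}(y)=\max_{i,j}\big|\langle y_i,y_j\rangle-\langle x_i,x_j\rangle\big|,
\qquad
\mathrm{dis}(y)=\max_{i\ne j}\left|\frac{\|y_i-y_j\|^2}{\|x_i-x_j\|^2}-1\right|.
$$
For $k\geq1$, let $\mathrm{opt}_k$ and $\mathrm{opt}^\times_k$ be the minima of $\mathrm{err}$ and $\mathrm{dis}$, respectively, over all $y_1,\dots,y_n\in\mathbb R^k$.

For a matrix $A$, we write $\mathrm{err}(A)$ for the error of $y_i=Ax_i$. We measure perturbations of $A$ in the Euclidean norm $\|D\|_X^2=\sum_i\|Dx_i\|^2$.

**Definition 2.** A matrix $A$ is a $\rho$-second-order stationary point ($\rho$-SOSP) of $\varphi$ if, for all $D$,
$$
|\nabla\varphi(A)[D]|\le\rho\|D\|_X
\quad\text{and}\quad
\nabla^2\varphi(A)[D,D]\ge-\rho\|D\|_X^2 .
$$
An SOSP is a $0$-SOSP. This notion does not depend on the norm.

Step 4 uses two standard results.

**Fact 1 (Subspace embeddings [21]).** Fix $n^2$ subspaces of dimension at most $m$, and $\delta\in(0,1)$. With probability at least $1/2$, a normalized Gaussian matrix with $O((m+\log n)/\delta^2)$ rows preserves all squared norms in all these subspaces within a factor $1\pm\delta/2$.

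**Fact 2 (Padded partitions [18]).** For any $n$-point metric and $r>0$, one can sample in polynomial time a partition into parts of diameter at most $r$ with the following property. Each ball of radius $r/(C\log n)$ lies within a single part with probability at least $1/2$. Here $C$ is an absolute constant.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Running times count real arithmetic operations and eigendecompositions.

## 4 The Main Results

We follow the four steps of the introduction. Proofs that are only sketched here appear in full in Appendix A.

**Step 1:** The next lemma is the only way in which we use the optimal embedding.

**Lemma 1.** *Suppose that all inner products of $z_1,\dots,z_n$ are within $\varepsilon$ of those of some $w_1,\dots,w_n\in\mathbb R^k$. For every probability vector $\mu$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\sum_i\mu_iz_iz_i^\top$ satisfy*
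$$\sum_{l>k}\lambda_l\le(1+\sqrt k)\,\varepsilon .$$

*Proof.* The matrix $G_{ij}=\sqrt{\mu_i\mu_j}\langle z_i,z_j\rangle$ has the same nonzero eigenvalues. Define $G'$ in the same way from $w$. Then $\|G-G'\|_F\le\varepsilon$ and $|\mathrm{tr}(G-G')|\le\varepsilon$. Let $P$ project onto the range of $G'$, which has dimension at most $k$. Then
$$
\sum_{l>k}\lambda_l\le\mathrm{tr}\big((I-P)G\big)=\mathrm{tr}(G-G')-\mathrm{tr}\big(P(G-G')\big)\le\varepsilon+\sqrt k\,\varepsilon.\qquad\square
$$

**Step 2:** Let $p=4\lceil\log_2n\rceil$. Our objective over $A\in\mathbb R^{K\times d}$ is
$$
f(A)=\sum_{i,j}\big(\langle Ax_i,Ax_j\rangle-\langle x_i,x_j\rangle\big)^p. \tag{1}
$$
It does not depend on $k$ or on $\mathrm{opt}_k$. For $K\ge65pk$, put
$$
\kappa=4\sqrt{\frac{pk}{K-k}}\le\frac12 .
$$

**Step 2A:** Any accurate embedding has a nearly unused direction, and it loses little of the data. Both statements hold under arbitrary weights.

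**Lemma 2.** *Let $k<K$, $y_i=Ax_i$, $\eta=\mathrm{err}(A)>0$ and $\zeta=(1+\sqrt k)(\eta+\mathrm{opt}_k)$.*

*(a) For every probability vector $\mu$, some unit vector $v\in\mathbb R^K$ satisfies $\sum_i\mu_i\langle y_i,v\rangle^2\le\zeta/(K-k)$.*

*(b) For every probability vector $\nu$, some $B\in\mathbb R^{d\times K}$ with $\|B\|\le\sqrt{k/\eta}$ satisfies $\sum_i\nu_i\|x_i-By_i\|^2\le\zeta$.*

**Proof Sketch:** Apply Lemma 1 to the embedded points for (a), and to the data for (b). See Appendix A.1. $\square$

**Step 2B:** We perturb $A$ by writing the lost part of the data into the unused direction.

**Lemma 3.** *Let $K\ge65pk$ and $\eta=\mathrm{err}(A)>2\kappa\,\mathrm{opt}_k$. There are a unit vector $v$ and a matrix $B$ with $\|B\|\le\sqrt{k/\eta}$ such that the directions*
$$
D_0=A-2B^\top+B^\top BA,\qquad D_l=v\,e_l^\top(I-BA)\quad(1\le l\le d)
$$
*satisfy*
$$
\sum_{l=1}^d\nabla^2f(A)[D_l,D_l]-\nabla f(A)[D_0]\le-2f(A). \tag{2}
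$$

**Proof Sketch:** At a stationary point, the negative part of the Hessian is unchanged when $x_i$ is replaced by its residual $x_i-By_i$. The positive part is controlled by the *product* of the two quantities in Lemma 2. This product has order $k(\eta+\mathrm{opt}_k)^2/K$. It is quadratic in the error, which is why the required dimension does not depend on the accuracy. See Appendix A.2. $\square$

**Theorem 1.** *Let $A\in\mathbb R^{K\times d}$ be any SOSP of (1). Then for every integer $1\le k\le K/(65p)$,*
$$
\mathrm{err}(A)\le8\sqrt{\frac{pk}{K-k}}\;\mathrm{opt}_k\le\mathrm{opt}_k .
$$

*Proof.* Otherwise Lemma 3 applies and $f(A)>0$. But the left side of (2) is nonnegative at an SOSP. $\square$

Since $\mathrm{opt}_1\le1$, the case $k=1$ recovers the JL guarantee $O(\sqrt{\log n/K})$ of [5]. This is consistent with the bad local minima found there, which belong to a different, nonsmooth objective.

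The factor $\sqrt{k/K}$ is correct up to a logarithm, even for global optima. For orthonormal data, the JL lemma gives $\mathrm{opt}_k=O(\sqrt{\log n/k})$, while Lemma 1 gives $\mathrm{opt}_K\ge1/(4\sqrt K)$ for $K\le n/2$.

**Step 3:** The values of $f$ can be very small, so we descend on
$$\varphi(A)=\log\big(f(A)+\xi^p\big),$$
where $\xi\in(0,1]$ is the accuracy at which we are willing to stop. We use the Hessian descent method of [5]. Below, $N=\mathrm{poly}(n,1/\xi)$ is the derivative bound from Appendix A.3.

> **Algorithm 1: Hessian descent.**
>
> Set $A=0$ and $\rho=\xi/(48nK)$. Repeat:
>
> 1. If some $D$ with $\|D\|_X=1$ has $\nabla\varphi(A)[D]<-\rho$, replace $A$ by $A+(\rho/N)D$.
> 2. Otherwise, if some $D$ with $\|D\|_X=1$ has $\nabla^2\varphi(A)[D,D]<-\rho$, choose its sign so that $\nabla\varphi(A)[D]\le0$ and make the same update.
> 3. Otherwise, return $A$.

**Theorem 2.** *Algorithm 1 stops after $\mathrm{poly}(n,K,1/\xi)$ steps. For every $1\le k\le K/(65p)$, its output satisfies*
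$$\mathrm{err}(A)\le\max\{\xi,\;2\kappa\,\mathrm{opt}_k\}.$$
*In particular, given $\varepsilon\in(0,1]$, one can deterministically find in time $\mathrm{poly}(n,d,1/\varepsilon)$ a matrix with error at most $\varepsilon$ and at most $65p\,k^*$ rows. Here $k^*$ is the least dimension in which any embedding has error at most $\varepsilon$.*

The proof is in Appendix A.3.

**Step 4:** We now consider the distortion $\mathrm{dis}$. Matrices are no longer enough.

**Proposition 1.** *There are $n$-point sets of polynomial aspect ratio on which every linear map with distortion at most $\mathrm{opt}^\times_2$ needs at least $\sqrt{n/2}$ dimensions.*

*Proof.* Let $m>4$. Let $u_1,\dots,u_{m^2}$ list the vectors $e_a$ and $(e_a\pm e_b)/\sqrt2$, $a<b$, of $\mathbb R^m$. Take a further orthogonal unit vector $e_0$ and the $2m^2$ points $ie_0$ and $ie_0+u_i/m$. Sending them to $(i,0)$ and $(i,1/m)$ shows that $\mathrm{opt}^\times_2\le4/m^2$.

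A linear map $A$ with this distortion has $\big|\|Au_i\|^2-1\big|\le4/m^2$ for all $i$. The Gram matrix of $Ae_1,\dots,Ae_m$ is then entrywise within $4/m^2$ of the identity, so it has rank $m$. $\square$

Fix $k$ and $\theta\in(0,1]$. Our embedding will have the form
$$
F(x)=\big(\sqrt{1-\delta}\,Ax,\ \sqrt\delta\,S(x)\big), \tag{3}
$$
where $A$ is Gaussian and $S$ is nonlinear. It would be an exact isometry if $\|S(x)-S(x')\|^2=g(x-x',x-x')$, where
$$
g(u,v)=\frac{\langle u,v\rangle-(1-\delta)\langle Au,Av\rangle}{\delta}. \tag{4}
$$
The form $g$ is indefinite in general, but it is positive on the subspaces that approximate $X$ locally. We realize it on those subspaces and glue the results. Every gluing error is multiplied by $\delta$ in (3).

**Step 4A:** We first cover $X$ at each scale.

**Lemma 4.** *There are $T,\Lambda=O(\log n)$, with $\Lambda\ge2$, for which the following holds. For any $r>0$, one can find in expected polynomial time a family of nonempty clusters $c\subseteq X$, each with a color $\tau\in[T]$, and unit vectors $a(x)\in\mathbb R^T$, such that:*

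1. *every cluster has diameter at most $r$;*
2. *distinct clusters of the same color are at distance more than $2r/\Lambda$;*
3. *$a_\tau(x)\neq0$ exactly when $x$ lies in a cluster of color $\tau$;*
4. *$\|a(x)-a(x')\|\le\Lambda\|x-x'\|/r$.*

This follows from Fact 2; see Appendix A.4. Set
$$
L=\lceil\log_2\Phi\rceil+1,\qquad M=6L\Lambda^2,\qquad r_j=M^{1-j}\,\mathrm{diam}(X),\qquad
\delta=\frac{\theta}{36L\Lambda^2M^2\sqrt k}.
$$
At level $1$, use the single cluster $X$ and the constant vector $a^1=e_1$. At levels $j=2,\dots,L$, use the clusters and vectors $a^j$ of Lemma 4 with $r=r_j$. Note that $r_L$ is at most the smallest distance in $X$. For the analysis only, define $\beta\ge0$ by
$$\beta^2=9\sqrt k\,\mathrm{opt}_k^\times .$$

Call $c'$ an *ancestor* of $c$ if there is a chain $c=c_0,\dots,c_t=c'$, with $t\ge0$, in which levels strictly decrease and consecutive clusters intersect.

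**Lemma 5.** *Let $k'=1+k(1+\lfloor\log_2n\rfloor)$. For each level-$j$ cluster $c$, one can compute a linear subspace $V_c$ of dimension at most $k'$ such that*
$$\mathrm{dist}(x,V_c)^2\le\tfrac23\beta^2r_j^2\qquad(x\in c).$$
*Let $W_c$ be the sum of $V_{c'}$ over all ancestors $c'$ of $c$, and let $W(x)=\mathbb Rx+\sum_{c\ni x}W_c$. Then $\dim W(x)\le1+LTk'$.*

**Proof Sketch:** Apply Lemma 1 within each cluster. By separation, at most one cluster of each level and color contributes to $W(x)$. See Appendix A.5. $\square$

Choose $A$ by Fact 1 for the subspaces $W(x)+W(x')$, with $x,x'\in X$. Then (4) gives
$$
\tfrac12\|w\|^2\le g(w,w)\le\tfrac32\|w\|^2\qquad\text{for }w\in W(x)+W(x'). \tag{5}
$$

**Step 4B:** Each point carries a residual vector. At each level we split it among the clusters containing the point, output a low-dimensional part, and pass on the rest.

Let $H_0=\mathbb R^d$, and let $H_j$ be the direct sum of $T$ copies of $H_{j-1}$. Extend $g$ to $H_j$ by summing over components. For $W\subseteq\mathbb R^d$, let $W^{(j)}\subseteq H_j$ consist of the vectors with all $T^j$ components in $W$. By (5), $g$ is an inner product on $(W(x)+W(x'))^{(j)}$. On such spaces we write $|v|=g(v,v)^{1/2}$.

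Each level-$j$ cluster $c$ will receive a subspace
$$U_c\subseteq W_c^{(j-1)},\qquad\dim U_c\le q:=T(1+LT)k'.$$
Since $g$ is positive definite on $U_c$, the $g$-orthogonal projection $P_c:H_{j-1}\to U_c$ is well defined. Fix a linear isometry $\iota_c$ from $(U_c,g)$ into $\mathbb R^q$.

> **Algorithm 2: Multiscale correction.**
>
> 1. Compute the clusters, the subspaces $V_c$ and the matrix $A$. Set $R_0(x)=x$.
> 2. For $j=1,\dots,L$, compute the level-$j$ subspaces $U_c$ of Lemma 6 and set
> $$S_j(x)=\big(a^j_\tau(x)\,\iota_cP_cR_{j-1}(x)\big)_{\tau\in[T]},\qquad R_j(x)=\big(a^j_\tau(x)\,(I-P_c)R_{j-1}(x)\big)_{\tau\in[T]}.$$
> Here $c$ is the level-$j$ cluster of color $\tau$ containing $x$. If there is none, the component is zero.
> 3. Return the map (3) with $S=(S_1,\dots,S_L)$.

By induction, $R_j(x)\in W(x)^{(j)}$.

**Step 4C:** The main difficulty is that the number of components grows by a factor $T$ at each level. Treating them separately would cost $T^L$ dimensions. The next lemma avoids this.

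**Lemma 6.** *The subspaces $U_c\subseteq W_c^{(j-1)}$ can be chosen with dimension at most $q$ so that*
$$|R_j(x)|\le2\beta r_j\qquad(x\in X,\ 1\le j\le L).$$
*With this choice, $S$ is computable in polynomial time.*

**Proof Sketch:** On a small cluster, the weights from coarser levels are nearly constant. We expand the residual to first order in their variation and treat the most recent level exactly. The terms retained span at most $q$ dimensions, and the remainder is small enough to close the induction. See Appendix A.6. $\square$

**Lemma 7.** *For all $x,x'\in X$,*
$$
\big|\,\|S(x)-S(x')\|^2-g(x-x',x-x')\,\big|\le4L\Lambda^2M^2\beta^2\,\|x-x'\|^2 .
$$

**Proof Sketch:** Because $a^j(x)$ is a unit vector, splitting creates no first-order error. The error at each level is quadratic in the size of the residual. See Appendix A.7. $\square$

**Theorem 3.** *Given $X$, $1\le k\le n$ and $\theta\in(0,1]$, Algorithm 2 runs in expected time $\mathrm{poly}(n,d,\log\Phi,1/\theta)$. It returns $F:X\to\mathbb R^K$ with*
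$$
\mathrm{dis}(F)\le\theta\cdot\mathrm{opt}^\times_k,\qquad
K=O\big(\theta^{-2}k^2\log^{14}n\,\log^7(2\Phi)\big).
$$

*Proof.* By (3) and (4),
$$
\|F(x)-F(x')\|^2-\|x-x'\|^2=\delta\big(\|S(x)-S(x')\|^2-g(x-x',x-x')\big).
$$
Lemma 7 therefore gives $\mathrm{dis}(F)\le4\delta L\Lambda^2M^2\beta^2=\theta\,\mathrm{opt}_k^\times$.

The matrix $A$ has $O(LTk'/\delta^2)=O(\theta^{-2}k^2L^7\log^{14}n)$ rows. The map $S$ has $LTq=O(kL^2\log^4n)$ coordinates. The conclusion of Fact 1 can be checked by eigenvalue computations, so we resample $A$ until it holds. Lemmas 4–6 give the remaining time bounds. $\square$

If distortion $\varepsilon$ is achievable in $k$ dimensions, the better of Theorem 3 and the JL lemma achieves it in $\min\{k^2,\varepsilon^{-2}\}\,\mathrm{polylog}(n\Phi)$ dimensions.

The input need not be Euclidean. For a general metric, define $\mathrm{dis}$ and $\mathrm{opt}^\times_k$ using its distances in place of $\|x_i-x_j\|$.

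**Corollary 1.** *For any $n$-point metric of aspect ratio $\Phi$, one semidefinite program followed by Algorithm 2 gives an embedding into $\theta^{-2}k^2\,\mathrm{polylog}(n\Phi)$ dimensions with distortion at most $(1+4\theta)\,\mathrm{opt}_k^\times$.*

*Proof.* Put $\varepsilon=\mathrm{opt}^\times_k<1$. Minimizing $\mathrm{dis}$ in unrestricted dimension is a semidefinite program. Let $X$ be an optimal solution, with distortion $\varepsilon_0\le\varepsilon$. Mapping each point to its vector of distances and rescaling shows that $(1+\varepsilon_0)/(1-\varepsilon_0)\le n$. So $X$ has aspect ratio at most $\sqrt n\,\Phi$.

The ratios between the squared distances of the optimal $k$-dimensional embedding and those of $X$ lie in $[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}]$. After rescaling, this embeds $X$ into $\mathbb R^k$ with distortion at most $2\varepsilon/(1+\varepsilon^2)\le2\varepsilon$. Theorem 3 then gives total distortion at most $\varepsilon+2\theta\varepsilon(1+\varepsilon)\le(1+4\theta)\varepsilon$. $\square$

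## 5 Conclusion

Efficient dimension reduction can adapt to the best embedding of its input. For inner products, second-order stationarity alone guarantees this, at a logarithmic cost in dimension.

The result for distances is weaker in three ways. Its dimension is quadratic in $k$. It contains large polylogarithmic factors that involve the aspect ratio. It also comes from an explicit construction, and we do not know whether local optimization achieves it. We leave open which of these limitations can be removed.

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 2

Write $\varepsilon=\mathrm{opt}_k$.

**(a)** The inner products of the $y_i$ are within $\eta+\varepsilon$ of those of a configuration in $\mathbb R^k$. By Lemma 1, the smallest $K-k$ eigenvalues of $\sum_i\mu_iy_iy_i^\top$ sum to at most $\zeta$. Take $v$ to be a unit eigenvector for the smallest one.

**(b)** Let $\mathbf X$ and $\mathbf Y$ have rows $\sqrt{\nu_i}\,x_i^\top$ and $\sqrt{\nu_i}\,y_i^\top$. Put $G=\mathbf X\mathbf X^\top$ and $G'=\mathbf Y\mathbf Y^\top$, so that $\|G-G'\|_F\le\eta$.

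Let $Q$ project onto the eigenvectors of $G'$ with eigenvalue less than $\eta/k$. Using the pseudoinverse of $\mathbf Y$, set
$$B^\top=\mathbf Y^+(I-Q)\mathbf X.$$
Since $\|\mathbf X\|\le1$, we have $\|B\|\le\sqrt{k/\eta}$. Also $\mathbf X-\mathbf YB^\top=Q\mathbf X$, so
$$\sum_i\nu_i\|x_i-By_i\|^2=\mathrm{tr}(QGQ).$$

Write $QGQ=Q(G-G')Q+QG'Q$. The first term has Frobenius norm at most $\eta$, and the second has operator norm at most $\eta/k$. Hence the top $k$ eigenvalues of $QGQ$ sum to at most $(\sqrt k+1)\eta$.

For the others, use $\lambda_l(QGQ)\le\lambda_l(G)$. By Lemma 1, they sum to at most $(1+\sqrt k)\varepsilon$. Thus $\mathrm{tr}(QGQ)\le\zeta$. $\square$

### A.2 Proof of Lemma 3

Let $\varepsilon=\mathrm{opt}_k$ and $y_i=Ax_i$. Put
$$E_{ij}=\langle y_i,y_j\rangle-\langle x_i,x_j\rangle,\qquad\omega_{ij}=E_{ij}^{p-2}\ge0,\qquad\Omega=\sum_{i,j}\omega_{ij}>0.$$
Differentiating (1) gives
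$$
\nabla f[D]=2p\sum_{i,j}E_{ij}^{p-1}\langle y_i,Dx_j\rangle,
$$
$$
\nabla^2f[D,D]=2p\sum_{i,j}E_{ij}^{p-1}\langle Dx_i,Dx_j\rangle+p(p-1)\sum_{i,j}\omega_{ij}\big(\langle y_i,Dx_j\rangle+\langle Dx_i,y_j\rangle\big)^2 .
$$

**Choosing the directions.** Apply Lemma 2(a) with $\mu_i=\sum_j\omega_{ij}/\Omega$ to obtain $v$, and put $t_i=\langle y_i,v\rangle$. Then apply Lemma 2(b) with $\nu_j$ proportional to $\sum_i\omega_{ij}t_i^2$ to obtain $B$. If these weights all vanish, use any $\nu$. With $u_i=x_i-By_i$, the two bounds give
$$
\sum_{i,j}\omega_{ij}t_i^2\|u_j\|^2\le\zeta\sum_{i,j}\omega_{ij}t_i^2\le\frac{\Omega\,\zeta^2}{K-k}. \tag{6}
$$
For $l\ge1$ we have $D_lx_i=(u_i)_l\,v$. Therefore
$$
\sum_{l=1}^d\nabla^2f[D_l,D_l]=2p\sum_{i,j}E_{ij}^{p-1}\langle u_i,u_j\rangle+p(p-1)\sum_{i,j}\omega_{ij}\|t_iu_j+t_ju_i\|^2. \tag{7}
$$

**The first term.** Expand
$$
\langle u_i,u_j\rangle=-E_{ij}+\langle y_i,y_j\rangle-\langle y_i,B^\top x_j\rangle-\langle B^\top x_i,y_j\rangle+\langle y_i,B^\top By_j\rangle .
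$$
Since $E$ is symmetric, the first term of (7) equals $-2pf(A)+\nabla f[D_0]$.

**The second term.** By symmetry and (6), it is at most $4p(p-1)\Omega\zeta^2/(K-k)$. Hölder's inequality, together with $n^{4/p}\le2$ and $f(A)\ge\eta^p$, gives
$$\Omega\le n^{4/p}f(A)^{1-2/p}\le2f(A)/\eta^2.$$
Also $\zeta^2\le4k(\eta+\varepsilon)^2$. So the second term is at most
$$2(p-1)\,\frac{\kappa^2(\eta+\varepsilon)^2}{\eta^2}\,f(A).$$
The assumptions $\kappa\le1/2$ and $\eta>2\kappa\varepsilon$ imply $\kappa(\eta+\varepsilon)\le\eta$. The second term is thus at most $2(p-1)f(A)$, and (2) follows. $\square$

### A.3 Proof of Theorem 2

**Smoothness.** Let $Z=f+\xi^p$. On the sublevel set $f\le f(0)\le n^2$, we have $\mathrm{err}(A)\le n^{2/p}\le2$, and so $\|Ax_i\|^2\le3$.

Start at such a point and move for time at most $1$ in a direction $D$ with $\|D\|_X=1$. Along this segment, each $E_{ij}$ is a quadratic polynomial in time whose coefficients are bounded by an absolute constant. For $s\le3$ we also have
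$$|E_{ij}|^{p-s}\le Z^{1-s/p}\le Z\xi^{-s}.$$
The first three derivatives of $f$ along the segment are therefore $O(n^2p^3\xi^{-3})Z$. Those of $\varphi=\log Z$ are bounded by some $N=O(n^6p^9\xi^{-9})$, with $N\geq1$.

**Number of steps.** By Taylor's theorem, a step of the first kind lowers $\varphi$ by at least $\rho^2/(2N)$. A step of the second kind lowers it by at least $\rho^3/(3N^2)$. In particular, the iterates remain in the sublevel set. There $p\log\xi\le\varphi\le\log(n^2+1)$, so the algorithm reaches a $\rho$-SOSP of $\varphi$ in polynomially many steps.

**Quality of the output.** Suppose that $\eta=\mathrm{err}(A)>\max\{\xi,2\kappa\,\mathrm{opt}_k\}$. Then $Z\le2f(A)$. Since $\nabla f=Z\nabla\varphi$ and $\nabla^2f\succeq Z\nabla^2\varphi$, we have
$$
|\nabla f[D]|\le2\rho f(A)\|D\|_X,\qquad\nabla^2f[D,D]\ge-2\rho f(A)\|D\|_X^2 .
$$
Take the directions of Lemma 3. There $(1+\|B\|)^2\le4K/\xi$, and
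$$
\|D_0\|_X\le\sqrt{3n}\,(1+\|B\|)^2,\qquad\sum_{l=1}^d\|D_l\|_X^2=\sum_i\|x_i-BAx_i\|^2\le3n(1+\|B\|)^2 .
$$
So the left side of (2) is at least $-48\rho nK\xi^{-1}f(A)=-f(A)$. This contradicts (2).

For the last assertion, set $\xi=\varepsilon$ and try $K=65pk$ for $k=1,2,\dots$ until the error is at most $\varepsilon$. This happens no later than $k=k^*\le n$. $\square$

### A.4 Proof of Lemma 4

Put $s=2r/\Lambda$, with $\Lambda=O(\log n)$ large enough that Fact 2 applies to balls of radius $2s$. Sample $T=O(\log n)$ independent partitions. By a Chernoff bound, with probability at least $1/2$ every such ball is uncut in at least $T/4$ of them. Resample until this holds.

Let $h_\tau(x)$ be the distance from $x$ to the points of $X$ outside its part in partition $\tau$. If there are no such points, let $h_\tau\equiv2s$. The function $h_\tau$ is $1$-Lipschitz. This is clear within a part, and for points in different parts both values lie between $0$ and their distance. Define
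$$b_\tau(x)=\min\big\{1,\ \max\{0,\ h_\tau(x)/s-1\}\big\},\qquad a(x)=b(x)/\|b(x)\|.$$
The clusters of color $\tau$ are the nonempty intersections of the parts with $\{b_\tau>0\}$. Properties 1–3 follow.

The map $b$ is $(\sqrt T/s)$-Lipschitz, and $\|b(x)\|\ge\sqrt T/2$. Normalization is $(2/\sqrt T)$-Lipschitz on vectors of at least this length. So $a$ has Lipschitz constant at most $2/s=\Lambda/r$. $\square$

### A.5 Proof of Lemma 5

Let $\varepsilon=\mathrm{opt}_k^\times$, and let $w:X\to\mathbb R^k$ attain it. Fix $o\in c$. By polarization, the inner products of the vectors $x-o$, for $x\in c$, are within $\frac32\varepsilon r_j^2$ of those of $w(x)-w(o)$.

Apply Lemma 1 with uniform weights on any nonempty subset of these vectors. Their mean squared distance to their top $k$ principal directions is at most $3\sqrt k\,\varepsilon r_j^2$. The closer half of them, rounded up, therefore have squared distance at most
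$$6\sqrt k\,\varepsilon r_j^2=\tfrac23\beta^2r_j^2.$$
Start with all of $c$, remove this half, and repeat. After at most $1+\lfloor\log_2n\rfloor$ rounds, nothing remains. Let $V_c$ be the span of $o$ and all the directions found. This procedure does not need to know $\varepsilon$.

Now let $c'$ be a level-$i$ ancestor of a cluster containing $x$. Following the chain gives
$$\mathrm{dist}(x,c')\le\sum_{l>i}r_l\le2r_i/M.$$
Two such ancestors at level $i$ are at distance at most $4r_i/M\le2r_i/\Lambda$. If they have the same color, they coincide. So at most $LT$ subspaces $V_{c'}$ contribute to $W(x)$. $\square$

### A.6 Proof of Lemma 6

**Construction.** At level $1$, take $U_X=V_X$. Let $c$ have level $j\ge2$, and suppose that the earlier levels have been constructed.

For $i<j$, the cluster $c$ meets at most one level-$i$ cluster of each color $\tau$, because $r_j\le2r_i/\Lambda$. Let $P_{i,\tau}$ be the projection of that cluster, or zero if there is none. For $b\in\mathbb R^T$, define $C_i(b):H_{i-1}\to H_i$ by
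$$C_i(b)v=\big(b_\tau(I-P_{i,\tau})v\big)_{\tau\in[T]}.$$
This is linear in $b$ and in $v$. For every $x\in c$,
$$R_i(x)=C_i(a^i(x))R_{i-1}(x).$$
Fix $o\in c$. For $0\le i\le m<j$, let
$$\Gamma_{i,m}=C_m(a^m(o))\cdots C_{i+1}(a^{i+1}(o)),$$
where $\Gamma_{m,m}$ is the identity. Define
$$
U'_c=\Gamma_{0,j-2}V_c+\sum_{i=1}^{j-2}\sum_{\tau=1}^T\Gamma_{i,j-2}\,C_i(e_\tau)\,\Gamma_{0,i-1}V_c,
\qquad
U_c=\sum_{\tau=1}^TC_{j-1}(e_\tau)\,U'_c .
$$
Then $\dim U_c\le T(1+LT)k'=q$.

Each nonzero $P_{i,\tau}$ belongs to an ancestor of $c$, so its range lies in $W_c^{(i-1)}$. Hence $C_i(b)$ maps $W_c^{(i-1)}$ into $W_c^{(i)}$, and $U_c\subseteq W_c^{(j-1)}$.

For $x\in c$, the same reasoning shows that $P_{i,\tau}$ restricts to an orthogonal projection of the inner product space $(W(x)^{(i-1)},g)$. On this space,
$$|C_i(b)v|\le\|b\|\,|v|.$$
In particular, the maps $\Gamma_{i,m}$ are contractions there. All norms below are taken in the spaces $W(x)^{(i)}$.

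**Size of the residual.** We use induction on $j$. Since $a^j(x)$ is a unit vector, it suffices to show that $R_{j-1}(x)$ is within $2\beta r_j$ of $U_c$ for every level-$j$ cluster $c\ni x$.

By Lemma 5 and (5), there is $\hat x\in V_c$ with $|x-\hat x|\le\beta r_j$. This settles $j=1$.

For $j\ge2$, put $b^i=a^i(x)-a^i(o)$. Then $b^1=0$ and $\|b^i\|\le\Lambda r_j/r_i$. Unrolling the recursion
$$R_i(x)=C_i(a^i(o))R_{i-1}(x)+C_i(b^i)R_{i-1}(x)$$
gives, for $0\le m\le j-2$,
$$
R_m(x)=\Gamma_{0,m}x+\sum_{i=1}^m\Gamma_{i,m}\,C_i(b^i)\,R_{i-1}(x). \tag{8}
$$
The term $i=1$ vanishes. For $i\ge2$, the induction hypothesis gives $|R_{i-1}(x)|\le2\beta Mr_i$. Each term of the sum therefore has norm at most $2\Lambda M\beta r_j$, and
$$|R_m(x)-\Gamma_{0,m}\hat x|\le3L\Lambda M\beta r_j\qquad(0\le m\le j-2).$$

Now use (8) a second time, with $m=j-2$. On its right side, replace $x$ by $\hat x$ in the first term, and replace each $R_{i-1}(x)$ by $\Gamma_{0,i-1}\hat x$. The resulting vector lies in $U'_c$. Since $\sum_{i\le j-2}r_j/r_i\le2/M^2$, its distance from $R_{j-2}(x)$ is at most
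$$
\beta r_j+3L\Lambda M\beta r_j\sum_{i\le j-2}\frac{\Lambda r_j}{r_i}
\le\beta r_j\Big(1+\frac{6L\Lambda^2}{M}\Big)=2\beta r_j .
$$
The contraction $C_{j-1}(a^{j-1}(x))$ sends $R_{j-2}(x)$ to $R_{j-1}(x)$ and sends $U'_c$ into $U_c$. This completes the induction.

**Computation.** We never write out vectors of $H_j$. There are at most $nLT$ clusters. Each $U_c$ has at most $q$ listed generators, each of the form $C_{j-1}(\cdot)\cdots C_1(\cdot)v$ with $v\in V_c$.

At level $i$, keep the $g$-Gram matrix of the residuals $R_i(x)$ and of all partial products of these generators that lie in $H_i$. This is a polynomial number of vectors. It includes the generators of $U_c$ for all clusters of level $i+1$.

Each component of a vector kept at level $i+1$ is a known multiple of $v$ or of $(I-P_c)v$, for a vector $v$ kept at level $i$. So the next Gram matrix and the outputs $S_{i+1}(x)$ follow from the current Gram matrix by linear algebra. $\square$

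### A.7 Proof of Lemma 7

Fix $x\ne x'$, let $t=\|x-x'\|$, and write $\Delta h=h(x)-h(x')$ for any function $h$. All residuals below lie in the spaces $(W(x)+W(x'))^{(j)}$, on which $g$ is positive definite. Put
$$J_j=\|\Delta S_j\|^2+|\Delta R_j|^2-|\Delta R_{j-1}|^2 .$$
Telescoping gives
$$\|\Delta S\|^2-g(x-x',x-x')=\sum_{j=1}^LJ_j-|\Delta R_L|^2 .$$
Level $1$ is a single orthogonal decomposition, so $J_1=0$. At every level, the identity $\|a^j(x)\|=1$ gives
$$\|S_j(x)\|^2+|R_j(x)|^2=|R_{j-1}(x)|^2,$$
and likewise for $x'$. For $j\ge2$, Lemma 6 bounds $|R_{j-1}(x)|$ and $|R_{j-1}(x')|$ by $2\beta Mr_j$. We distinguish two cases.

**Case 1: $t\le2r_j/\Lambda$.** At most one level-$j$ cluster of each color meets $\{x,x'\}$. If it misses one of the points, that point has weight zero in this color. In each color we may therefore use the same projection and isometry for both points. This gives
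$$
\langle S_j(x),S_j(x')\rangle+g\big(R_j(x),R_j(x')\big)=\langle a^j(x),a^j(x')\rangle\;g\big(R_{j-1}(x),R_{j-1}(x')\big).
$$
Since $2-2\langle a^j(x),a^j(x')\rangle=\|\Delta a^j\|^2$, we obtain
$$
J_j=\|\Delta a^j\|^2\;g\big(R_{j-1}(x),R_{j-1}(x')\big). \tag{9}
$$
Hence $|J_j|\le(\Lambda t/r_j)^2(2\beta Mr_j)^2=4\Lambda^2M^2\beta^2t^2$.

**Case 2: $t>2r_j/\Lambda$.** Both $\|\Delta S_j\|^2+|\Delta R_j|^2$ and $|\Delta R_{j-1}|^2$ are squared distances between vectors of norm at most $2\beta Mr_j$. Hence
$$|J_j|\le16\beta^2M^2r_j^2\le4\Lambda^2M^2\beta^2t^2 .$$

Finally, $r_L\le t$, so
$$|\Delta R_L|^2\le16\beta^2t^2\le4\Lambda^2M^2\beta^2t^2.$$
Adding this to the bounds for $J_2,\dots,J_L$ proves the lemma. $\square$
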